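# A colouring criterion for the convergence of surrogate-based cooperative optimization with limited memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for distance-based surrogate optimization assume that some algorithm keeps each new point away from all of its earlier points. We study how far this assumption can be relaxed. A *memory graph* records which earlier points each infill step consults, and each step must achieve a fraction β of the largest possible distance from them. Firstly, on a convex body in $\mathbb R^\nu$ and for β < 1/2, we prove that the worst-case covering radius over all exploitation measures has order $\chi^{-1/\nu}$, where χ is the chromatic number of the graph. In this range, convergence is guaranteed exactly when χ is infinite. If the memory is chosen adaptively, the online chromatic number takes the place of χ. Secondly, we show that the restriction on β cannot be dropped. On every box, in every dimension, some graph of finite chromatic number guarantees convergence once β is close enough to 1. On an interval, β = 0.9 and 14 colours suffice.

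**Keywords** Cooperative optimization · Surrogate-based optimization · Limited memory · Covering radius · Chromatic number

## 1 Introduction

When an objective function is expensive to evaluate, new samples are usually selected with a surrogate model. The model may be misleading, so the selection also rewards distance from the points already chosen. If several algorithms work together, or if old samples are discarded, each selection takes only some of those points into account.

García-García, García-Ródenas and Codina (2020), hereafter GGC, give a framework for this situation. Their *Sequential Multi-point Infill Sampling Algorithms* (SMISAs) may measure distance to any subset of the earlier points. Their convergence theorems, however, require one SMISA to consult all of its own points forever. This paper asks which patterns of memory and communication preserve convergence.

Suppose that every step achieves a fraction β of the largest possible distance from the points it consults. Join two steps when the later one consults the earlier one. The hypothesis of GGC says that this graph contains an infinite clique. We prove the following.

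1. Infinite chromatic number is sufficient for every β > 0. On a convex body it is also necessary when β < 1/2, and the worst-case covering radius then has order $\chi^{-1/\nu}$ for every graph.
2. Under the same conditions, the best adaptive choice of memory is governed by the online chromatic number.
3. On every box, necessity fails for β near 1. Finitely many SMISAs can then guarantee convergence although none of them ever consults a point of its own.

As in the theorems of GGC, the guarantees must hold for every permitted exploitation measure. The lower bounds are worst-case statements in the same sense.

Section 2 reviews earlier work and Sect. 3 sets out the model. Section 4 states the theorems, Sect. 5 applies them to pruning and to communication networks, and Sect. 6 concludes. The proofs are in the appendices.

## 2 Prior research

We consider the problem

$$\underset{x\in\mathcal D}{\text{Minimize}}\ f(x),\tag{1}$$

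where $\mathcal D\subset\mathbb R^\nu$ is compact and $f$ is a continuous black-box function. A method converges to the global minimum of every such function if and only if its samples are always dense in $\mathcal D$ (Törn and Žilinskas 1989). The work closest to ours falls into three groups.

- *Distance-based infill criteria.* Regis and Shoemaker (2005, 2007) prove density for the CORS method and its parallel version. Theorems 2 and 3 of GGC extend this to cooperating algorithms with hard or soft criteria. All these proofs use an infinite family of steps, each of which consults its predecessors in the family.
- *Greedy space-filling designs.* Farthest-point selection is within a factor two of the optimal covering radius (Gonzalez 1985). Pronzato and Zhigljavsky (2023) prove quasi-uniformity when each step achieves only a fixed fraction of the farthest distance. Applied to a clique of size ω, this packing argument gives covering radius $O(\omega^{-1/\nu})$.
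- *Greedy algorithms with limited information.* For submodular maximization, Gharesifard and Smith (2018) encode the available information in a graph. They bound the performance from below by its clique number and from above by its chromatic number. Grimsman et al. (2019) sharpen this using the fractional independence number.

We take the idea of an information graph from the third group. Its bounds concern the value of a submodular function and do not give covering radii. We know of no earlier necessary condition on the memory of a distance-based infill criterion.

## 3 A cooperative framework with limited memory

### 3.1 Infill criteria

For nonempty $Z\subseteq\mathcal D$, put

$$d_Z(x)=\inf_{z\in Z}\|x-z\|,\qquad \Delta(Z)=\max_{x\in\mathcal D}d_Z(x),$$

with the Euclidean norm. The number $\Delta(Z)$ is the *covering radius* of $Z$. If $f$ is 1-Lipschitz, its best value on $Z$ is within $\Delta(Z)$ of the minimum.

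Let $X^0$ be an initial design with $n_0\ge1$ points. Let $y_1,y_2,\dots$ be the points generated by all the SMISAs, in order. Step $n$ uses a set $Z_n\subseteq X^0\cup\{y_1,\dots,y_{n-1}\}$ and an *exploitation measure* $w(x)=\psi(S(x),x)$. Here $S$ is a surrogate model and ψ decreases in its first argument. The step solves one of the two problems of GGC:

$$\text{(hard)}\qquad \max_{y\in\mathcal D}\ w(y)\quad\text{subject to}\quad d_{Z_n}(y)\ge\beta_n\Delta(Z_n),\tag{2}$$

$$\text{(soft)}\qquad \max_{y\in\mathcal D}\ w(y)\,d_{Z_n}(y),\quad\text{where }0<m<w<M.\tag{3}$$

If $Z_n$ is empty, the step maximizes $w$ alone. The surrogate may be fitted to all evaluated points. Only the set $Z_n$ is restricted.

### 3.2 Memory graphs

**Definition 1** (*Memory schedule*) A memory schedule specifies, for each of finitely or infinitely many steps $n$, sets $I_n\subseteq\{1,\dots,n-1\}$ and $X^0_n\subseteq X^0$. It prescribes $Z_n=X_n^0\cup\{y_i:i\in I_n\}$. Its *memory graph* $G$ joins $n$ to each $i\in I_n$. We also write $G$ for the schedule, and $\chi(G)$ for the chromatic number.

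**Definition 2** (*Admissible run*) Let $0<\beta\le1$. A run is *β-admissible* if

$$d_{Z_n}(y_n)\ge\beta\,\Delta(Z_n)\quad\text{whenever }Z_n\neq\emptyset.\tag{4}$$

We denote by $H_\beta(G)$ the supremum of $\Delta(X^0\cup\{y_1,y_2,\dots\})$ over the β-admissible runs of $G$.

The hard criterion satisfies (4) if $\beta_n\ge\beta$. The soft criterion satisfies it with $\beta=m/M$, as comparison with a farthest point shows. An infinite schedule guarantees convergence for all continuous objectives exactly when $H_\beta(G)=0$.

Throughout, $L>0$ is the diameter of $\mathcal D$. A *convex body* is a compact convex set with nonempty interior. For such a domain, $\ell$ denotes the side of a cube contained in it.

## 4 Convergence analysis

We begin with a sufficient condition.

**Theorem 1** (Sufficiency) *For every compact $\mathcal D$, every $\beta\in(0,1]$ and every schedule $G$,*

$$H_\beta(G)\le 2\sqrt\nu\,L\,\beta^{-1}\chi(G)^{-1/\nu}.$$

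*In particular, $H_\beta(G)=0$ if $\chi(G)=\infty$.*

*Proof* See Appendix 1. □

If only some steps satisfy (4), the proof applies to the subgraph that they induce. The hypotheses of Theorems 2 and 3 of GGC give an infinite clique of such steps for some β > 0, so both theorems follow. Cliques are not needed, however. Graphs of large girth can have large chromatic number (Erdős 1959), so convergence is possible with no three steps pairwise joined.

The next theorem gives a matching lower bound for every graph.

**Theorem 2** (Necessity) *Let $\mathcal D$ be a convex body, $\beta<1/2$ and $\chi=\chi(G)<\infty$. Then*

$$H_\beta(G)\ge\frac{\ell}{8}\,(\chi+n_0)^{-1/\nu}.\tag{5}$$

*Moreover, take any surrogate that vanishes identically when all its data vanish. There are χ SMISAs, each with a fixed continuous function ψ, an assignment of the steps to them, and a 1-Lipschitz objective with the following property. However ties are broken, every evaluated value exceeds the minimum by at least the right side of (5). The SMISAs may use (2) with any $\beta_n\le\beta$, or (3) with any prescribed bounds satisfying $m/M<\beta$.*

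*Proof* See Appendix 1. □

Thus, on a convex body with β < 1/2, **convergence is guaranteed if and only if the memory graph has infinite chromatic number**.

Next, we allow the memory to depend on the points already generated. Fix $N$ and a nonempty family $\mathcal G$ of graphs on $\{1,\dots,N\}$. A *policy for $\mathcal G$* chooses $I_n$ and $X_n^0$ after seeing $y_1,\dots,y_{n-1}$, and must end with a graph in $\mathcal G$. The *online chromatic number* $\chi_{\rm on}(\mathcal G)$ is the least number of colours with which one rule can properly colour every graph in $\mathcal G$, choosing the colour of $n$ from $I_1,\dots,I_n$ alone.

**Theorem 3** (Adaptive memory) *Let $\mathcal D$ be a convex body and $\chi_{\rm on}=\chi_{\rm on}(\mathcal G)$.*

1. *For every $\beta\in(0,1]$, some policy ensures that all β-admissible runs have covering radius at most $2\sqrt\nu L\beta^{-1}\chi_{\rm on}^{-1/\nu}$.*
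2. *For $\beta<1/2$, every policy has a β-admissible run with covering radius at least $(\ell/8)(\chi_{\rm on}+n_0)^{-1/\nu}$.*

*Proof* See Appendix 1. □

One might expect the restriction on β in Theorem 2 to come only from its proof. The last theorem shows that some restriction is necessary.

**Theorem 4** (Convergence with finitely many colours) *For every box $\mathcal D\subset\mathbb R^\nu$ with nonempty interior, there are an integer $r$, a number $\beta_0<1$ and an infinite schedule $G$ such that*

$$\chi(G)\le r\qquad\text{and}\qquad H_\beta(G)=0\ \text{ for all }\beta\in[\beta_0,1].$$

*For $\nu=1$ one may take $r=14$ and $\beta_0=0.9$.*

*Proof* See Appendix 2. □

Assigning each colour to one SMISA gives a convergent method in which no SMISA consults its own points. The value 0.9 is the largest hard parameter in the experiments of GGC.

Since $H_\beta$ is nonincreasing in β, every box has a critical value

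$$\beta^*=\inf\{\beta:\ H_\beta(G)=0\text{ for some }G\text{ with }\chi(G)<\infty\},\qquad \tfrac12\le\beta^*<1 .$$

The chromatic number characterizes convergence below $\beta^*$ and fails to do so above it.

## 5 Applications

In this section $\mathcal D$ is a convex body and β < 1/2. Implied constants depend only on $\mathcal D$, $n_0$ and β. The corollaries are proved in Appendix 1.

### 5.1 Pruning and the cost of selection

GGC propose pruning the samples used to fit the surrogate, and recommend keeping all samples for the exploration measure. The first part below shows that no bounded exploration memory can guarantee convergence.

**Corollary 1**

1. *Suppose that $|Z_n|\le k$ for all $n$, under any pruning rule. A single SMISA with a fixed ψ can have error $\Omega(k^{-1/\nu})$ forever on a 1-Lipschitz objective.*
2. *For small ε, a schedule with $H_\beta(G)\le\varepsilon$ has $\Omega(\varepsilon^{-2\nu})$ edges. It also contains a chain of $\Omega(\varepsilon^{-\nu})$ steps, each consulting the preceding one.*

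The infill problems in such a chain must be solved one after another. A single complete graph attains both orders in part 2.

### 5.2 Communication networks

Place $p$ SMISAs at the vertices of a graph Γ. Each makes $T$ steps and consults the earlier points of itself and its neighbours. Points are not relayed further. Let $\chi_f(\Gamma)$ be the fractional chromatic number, that is, the least total weight on independent sets that covers every vertex with weight at least one.

**Corollary 2** *For $T\ge p$, the worst-case covering radius is $\Theta\big((T\chi_f(\Gamma))^{-1/\nu}\big)$. The lower bound is attained with one fixed ψ for each SMISA.*

The worst-case speed-up from cooperation therefore has order $\chi_f(\Gamma)$. It has order $p$ for a complete network. It is bounded for trees, grids and hypercubes, however many processors they contain.

### 5.3 Random and read-once memory

**Corollary 3**

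1. *Suppose that each of $N$ steps consults each earlier point independently with probability 1/2. With probability tending to one, $H_\beta(G)=\Theta((\log N/N)^{1/\nu})$.*
2. *Suppose that each generated point may be consulted by at most one later step. Every fixed schedule has $H_\beta(G)=\Omega(1)$. The best adaptive policy with $N\ge2$ steps has worst-case covering radius $\Theta((\log N)^{-1/\nu})$.*

In part 1 the largest clique has logarithmic size, so the clique argument gives only $O((\log N)^{-1/\nu})$.

## 6 Conclusions and future research

On a convex body and for β < 1/2, the chromatic number of the memory graph determines both convergence and the worst-case rate of distance-based cooperative optimization. On boxes, this description breaks down before β reaches 1.

We have not determined $\beta^*$, even for an interval, where our bounds are $0.5\le\beta^*\le0.9$. For $\nu\ge2$ the proof of Theorem 4 uses compactness and gives no explicit $r$ or $\beta_0$. It remains open to characterize the convergent graphs above $\beta^*$. A particular exploitation measure may also perform better than the worst case studied here.

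## Appendix 1: Proofs of the colouring bounds

**Theorem 1.**

*Proof* Consider an admissible run with covering radius $h>0$, and note that $h\le L$. Every nonempty $Z_n$ has $\Delta(Z_n)\ge h$. By (4), adjacent steps therefore generate points at distance at least $\beta h$.

Enclose $\mathcal D$ in a cube of side $L$. Partition it into $t^\nu$ cells of side $L/t$, where $t=\lfloor\sqrt\nu L/(\beta h)\rfloor+1$. Each cell has diameter less than $\beta h$. Colouring step $n$ by the cell of $y_n$ is thus proper, and

$$\chi(G)\le t^\nu\le\big(2\sqrt\nu L/(\beta h)\big)^\nu.\qquad\square$$

The lower bounds share one construction, which reserves a ball for each colour. Fix β < 1/2 and $r\ge1$. Choose $\theta\in[1/2,1)$ with $\theta/(1+\theta)>\beta$.

Divide a cube of side $\ell$ in $\mathcal D$ into $t^\nu$ equal cubes, where $t=\lfloor(r+n_0)^{1/\nu}\rfloor+1$. Their open inscribed balls are disjoint and have radius $\rho=\ell/(2t)$. At least $r+1$ of them miss $X^0$. Call these the *outer balls* of colours $0,\dots,r$, with centres $p_0,\dots,p_r$. The concentric open balls of radius $\theta\rho$ are the *inner balls*. We have

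$$\theta\rho\ge(\ell/8)(r+n_0)^{-1/\nu}.\tag{6}$$

For nonempty $C\subseteq\{1,\dots,r\}$ define

$$g_C(x)=1-(1-\beta)\max_{c\in\{0,\dots,r\}\setminus C}\ \min\left\{1,\frac{(\rho-\|x-p_c\|)_+}{(1-\theta)\rho}\right\}.$$

This function is continuous and takes values in $[\beta,1]$. It equals 1 exactly outside the outer balls of the colours not in $C$. It equals β on their inner balls.

**Lemma 1** *Suppose that $Z_n$ misses the inner ball of some colour in $C$, and that $w$ is a positive multiple of $g_C$. Then every solution of (3), or of (2) with $\beta_n\le\beta$, lies outside the inner balls of all colours not in $C$.*

*Proof* The case $Z_n=\emptyset$ is immediate. Otherwise write $d=d_{Z_n}$, $\Delta=\Delta(Z_n)>0$ and $E=\{x\in\mathcal D:g_C(x)=1\}$.

The centre of the missed ball belongs to $E$ and has $d\ge\theta\rho$. Also, every point of $\mathcal D$ is within ρ of $E$, because the boundaries of the outer balls lie in $E$. Applying this to a farthest point gives

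$$\max_E d\ge\max\{\theta\rho,\ \Delta-\rho\}\ge\frac{\theta\rho+\theta(\Delta-\rho)}{1+\theta}=\frac{\theta\Delta}{1+\theta}>\beta\Delta .$$

In (2), the feasible set therefore meets $E$, so every solution lies in $E$. In (3), the product $g_Cd$ exceeds $\beta\Delta$ somewhere on $E$. It is at most $\beta\Delta$ on the inner balls of colours not in $C$. □

**Theorem 2.**

*Proof* Take $r=\chi$ and a proper colouring of $G$ by $1,\dots,r$. Assign the steps of colour $c$ to a SMISA with

$$\psi(s,x)=\varphi(s)\,g_{\{c\}}(x),$$

where φ is positive, continuous and strictly decreasing. For the soft criterion, choose its range inside $(m/\beta,M)$, so that $m<w<M$. Let

$$f(x)=-(\theta\rho-\|x-p_0\|)_+ .$$

We show by induction that a step of colour $c$ avoids every inner ball except possibly its own. Suppose this holds before step $n$. All observed values are then zero, so $S\equiv0$ and $w=\varphi(0)g_{\{c\}}$. The set $Z_n$ consists of initial points and points of other colours. Hence it misses the inner ball of colour $c$, and Lemma 1 completes the induction.

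No point enters the inner ball of colour 0. Every observed value is zero, whereas $\min f=-\theta\rho$. With the hard criterion and $\beta_n=\beta$, the run is β-admissible. Both assertions now follow from (6). □

**Theorem 3.**

*Proof* For part 2, colour the graph online with $r=\chi_{\rm on}$ colours. The preceding construction needs the colour of step $n$ only after $I_n$ has been chosen, so it applies unchanged.

Part 1 is trivial if $\chi_{\rm on}=1$. Otherwise put $t=\lceil\chi_{\rm on}^{1/\nu}\rceil-1$. Then $t^\nu<\chi_{\rm on}$ and $t\ge\chi_{\rm on}^{1/\nu}/2$.

Consider the game in which one player presents a graph of $\mathcal G$ vertex by vertex and the other assigns one of $t^\nu$ colours to each vertex. The game is finite and the second player has no strategy that always colours properly. Hence the first player can force a monochromatic edge.

Let the policy follow this strategy, taking as the colour of step $n$ the cell of side $L/t$ that contains $y_n$. Some $y_n$ then shares a cell with a point of $Z_n$. By (4), $\beta\Delta(Z_n)\le\sqrt\nu L/t$. The final covering radius is at most $\Delta(Z_n)$, which proves the bound. □

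**Corollary 1.**

*Proof* For part 1, take $r=k+1$ and $C=\{1,\dots,r\}$. Use $\psi(s,x)=\varphi(s)g_C(x)$ and the objective above. Any $k$ points miss one of these $k+1$ inner balls. By Lemma 1, no step enters the inner ball of colour 0.

For part 2, Theorem 2 gives $\chi(G)=\Omega(\varepsilon^{-\nu})$. In an optimal finite colouring every two classes are joined, so there are at least $\binom{\chi}{2}$ edges. Colouring each step by the length of the longest chain ending there is proper, so some chain has at least χ steps. If $\chi=\infty$, both quantities are unbounded. □

**Corollary 2.**

*Proof* Each colour class of $G$ contains at most one step of each SMISA and projects to an independent set of Γ. Thus $\chi(G)\ge T\chi_f(\Gamma)$, and Theorem 1 gives the upper bound.

The linear program defining $\chi_f$ has an optimal solution with at most $p$ positive weights $a_J$. Give $\lceil Ta_J\rceil$ new colours to each corresponding independent set $J$. This uses $r\le T\chi_f+p\le2T\chi_f$ colours. Each SMISA $s$ receives a set $C_s$ of at least $T$ colours, and neighbours receive disjoint sets.

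Let SMISA $s$ use $g_{C_s}$ in the construction above. Inductively, its neighbours avoid all the inner balls of $C_s$. Its own earlier points meet at most $T-1$ of them. Lemma 1 therefore applies at every step, and (6) gives the lower bound. □

**Corollary 3.**

*Proof* The random graph in part 1 has chromatic number $(1+o(1))N/(2\log_2N)$ with probability tending to one (Bollobás 1988). Apply Theorems 1 and 2.

In part 2 each vertex has at most one later neighbour, so the graph is a forest and $\chi\le2$. First-fit colours every $N$-vertex forest online with at most $\log_2N+1$ colours (see Gyárfás and Lehel 1988).

For the reverse bound we adapt the classical doubling argument. Within $2^j-1$ steps, the presenter can obtain $j$ vertices of distinct colours that have not been consulted. This is clear for $j=1$. To pass to $j+1$, perform the construction twice. If the two colour sets differ, their union suffices. Otherwise add a step that consults the first group, and take it together with the second group. Hence $\chi_{\rm on}=\Theta(\log N)$, and Theorem 3 applies. □

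## Appendix 2: Proof of Theorem 4

### The schedule

Give step $n$ the colour $n\bmod r$. List all pairs $(c,J)$, where $J$ is a finite nonempty set of steps, none of colour $c$. To each pair in turn, assign an unused step $n>\max J$ of colour $c$, and set $I_n=J$. Unassigned steps have $I_n=\emptyset$, and no step consults $X^0$. The colouring is proper.

Suppose that a β-admissible run, with $\beta\ge0.9$, is not dense. Let $A_c$ be the closure of the set of points of colour $c$, and put $U_c=\bigcup_{c'\ne c}A_{c'}$. Then

$$\text{for every nonempty }Z\subseteq U_c\text{ there is }y\in A_c\text{ with }d_Z(y)\ge\beta\Delta(Z).\tag{7}$$

For finite sets of generated points, this follows from the schedule. Any other $Z$ is a Hausdorff limit of such sets, so (7) follows from compactness of $A_c$.

Put $\delta_c=\Delta(U_c)>0$, and let $\delta=\delta_{c_0}$ be the smallest of these numbers. Taking $Z=U_c$ in (7) gives a *private point* $p_c\in A_c$ with

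$$d_{U_c}(p_c)\ge\beta\delta.\tag{8}$$

In particular, the $r$ private points are at mutual distance at least $\beta\delta$. We shall obtain a contradiction by forcing another colour to approach one of them.

### The interval

Let $r=14$ and measure lengths in units of δ. The private points are 0.9-separated, so at most six lie at distance less than 4.6 from each endpoint. Choose $c\ne c_0$ such that $p=p_c$ is at least 4.6 from both endpoints.

Every closed subinterval of $\mathcal D$ of length 2 meets $U_{c_0}$. Hence there are points $p-s$ and $p+t$ of $U_{c_0}$ with

$$1.7\le s\le3.7,\qquad s-1.1\le t\le s+0.9 .$$

Apply (7) to colour $c_0$ and $Z=U_{c_0}\setminus(p-s,p+t)$. The resulting point $y\in A_{c_0}$ satisfies $d_Z(y)\ge0.45(s+t)\ge1.035$.

Outside $(p-s,p+t)$ we have $d_Z=d_{U_{c_0}}\le1$, so $y$ lies inside this interval. Consequently,

$$|y-p|\le\max\{0.55t-0.45s,\ 0.55s-0.45t\}\le0.1s+0.495\le0.865 .$$

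Since $y\in U_c$, this contradicts (8).

### Higher dimensions: passage to a limit

Let $\nu\ge2$. We first show that

$$\Delta(A_c)\le16\delta\quad\text{for every }c.\tag{9}$$

Given $x\in\mathcal D$, put $Z=\{z\in U_c:\|z-x\|\ge3\delta_c\}$. If $Z$ is nonempty, (7) gives $y\in A_c$ with $d_Z(y)>\delta_c$. If $Z$ is empty, take any $y\in A_c$. In either case, a nearest point of $U_c$ to $y$ is not in $Z$, so $\|y-x\|\le4\delta_c$. Thus $\Delta(A_c)\le4\delta_c$. For $c\ne c_0$ we have $A_{c_0}\subseteq U_c$, whence $\delta_c\le4\delta$. This proves (9).

Suppose that the theorem fails. Then, for every $j\ge10$, there is a non-dense run with $r=j$ and $\beta=1-1/j$. Write $\delta^{(j)}$ for its value of δ. Separation of the private points implies $\delta^{(j)}\to0$.

For any fixed constant, only boundedly many private points lie within that multiple of $\delta^{(j)}$ of a vertex of the box. We can therefore choose a private point in each run whose distance from the vertices, divided by $\delta^{(j)}$, tends to infinity.

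Move this point to the origin and rescale by $1/\delta^{(j)}$. Let $A^j$ and $B^j$ be the rescaled sets of two other colours. Pass to a subsequence along which the distances from the origin to the facets converge in $[0,\infty]$. We may also assume that $A^j$ and $B^j$ converge to closed sets $A$ and $B$ in the Painlevé–Kuratowski sense (Rockafellar and Wets 1998, Theorem 4.18). This means that every point of the limit set is a limit of points of the sequence, and every cluster point belongs to the limit set.

After a translation and a signed permutation of coordinates, the boxes converge to

$$Q=\mathbb R^a\times[0,\infty)^b,\qquad a+b=\nu .$$

Here $a\ge1$, because the origin moves away from all the vertices. Write $x=(x',x'')$ for the two groups of coordinates.

By (9), every point of $Q$ is within $K=16$ of both $A$ and $B$. By (8), both sets miss an open unit ball centred in $Q$. We contradict this by proving $A=Q$. Each claim below also holds with $A$ and $B$ exchanged.

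### Higher dimensions: the limit sets fill the domain

**Claim 1** *Let $x\in Q$, and let $F\subseteq B$ be finite and nonempty with $R=d_F(x)>K$. There is $y\in A$ such that*

$$d_F(y)\ge R,\qquad\|y-x\|\le2K+1+2\|x''\| .$$

*If the closed ball of radius $R+K+1$ about $x$ lies in $Q$, the last bound improves to $2K+1$.*

*Proof* Choose $x_j\to x$ in the rescaled boxes and finite sets $F_j\subseteq B^j$ converging to $F$. Apply (7) to

$$Z^j=F_j\cup\{z\in B^j:\|z-x_j\|\ge R\}.$$

We obtain $y^j\in A^j$ with $\liminf d_{Z^j}(y^j)\ge R>K$. For large $j$, a nearest point of $B^j$ to $y^j$ is not in $Z^j$, so $\|y^j-x_j\|\le R+K$. A cluster point $y\in A$ therefore satisfies $d_F(y)\ge R$, $\|y-x\|\le R+K$, and

$$\|y-z\|\ge R\quad\text{for all }z\in B\text{ with }\|z-x\|>R.\tag{10}$$

If the stated ball lies in $Q$, put $v=y-x$. Otherwise obtain $v$ from $y-x$ by replacing the negative entries among its last $b$ coordinates by zero. The error $\eta=\|y-x-v\|$ is zero in the first case and at most $\|x''\|$ in the second.

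If $v=0$ we are done. Otherwise $x+(R+K+1)v/\|v\|$ belongs to $Q$. Choose $z\in B$ within $K$ of it. Then (10) applies and gives

$$R\le\|y-z\|\le\eta+(R+K+1-\|v\|)+K .$$

Hence $\|y-x\|\le\|v\|+\eta\le2K+1+2\eta$. □

We shall use the following expansion. If $e$ is a unit vector, $v\perp e$, and $s$, $v$, $x$ remain bounded, then

$$\|(t+s)e+v-x\|=t+s-e\cdot x+O(1/t)\quad\text{as }t\to\infty.\tag{11}$$

The next claim shows that $A$ meets arbitrarily thin slabs far from the boundary.

**Claim 2** *For every $\varepsilon>0$ there is Λ with the following property. If $u$ is a unit vector and the closed ball of radius Λ about $q$ lies in $Q$, then this ball contains $y\in A$ with $|u\cdot(y-q)|\le\varepsilon$.*

*Proof* Measure positions from $q$. Let $e_0,\dots,e_\nu$ be unit vectors forming a regular simplex centred at zero. Put $\lambda_i=\frac{\nu}{\nu+1}\,e_i\cdot u$. Since $\nu\ge2$, we can rotate the simplex so that $\lambda_0=\min\{\varepsilon/(2K),1/2\}$.

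Let $t$ be large and $\Lambda=2t$. For $i\ge1$, choose $z_i\in B$ within $K$ of $te_i$, and put $s_i=e_i\cdot z_i-t$. Set

$$\sigma=-\lambda_0^{-1}\sum_{i\ge1}\lambda_is_i .$$

Choose $z_0\in B$ within $K$ of $(t+\sigma)e_0$, and put $s_0=e_0\cdot z_0-t$. Then

$$\Big|\sum_{i=0}^\nu\lambda_is_i\Big|=\lambda_0|s_0-\sigma|\le\varepsilon/2 .$$

Define $x=\frac\nu{\nu+1}\sum_is_ie_i$, and let $\bar s$ be the mean of the $s_i$. Since $e_i\cdot e_k=-1/\nu$ for $i\neq k$, we have

$$e_i\cdot x=s_i-\bar s,\qquad u\cdot x=\sum_i\lambda_is_i .$$

The $s_i$ and $x$ are bounded in terms of ε and ν alone.

For $F=\{z_0,\dots,z_\nu\}$, expansion (11) gives $d_F(x)=t+\bar s+O(1/t)$. For large $t$, the improved form of Claim 1 applies. It yields $y\in A$ with $\|y-x\|\le2K+1$ and $d_F(y)\ge d_F(x)$.

A second use of (11) gives $e_i\cdot(y-x)\le O(1/t)$ for every $i$. The $e_i$ sum to zero and span $\mathbb R^\nu$, so $\|y-x\|=O(1/t)$. All constants are independent of $q$ and $u$. It remains to fix $t$ so large that $\|y-x\|\le\varepsilon/2$ and $\|y\|\le 2t$. □

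**Claim 3** *$A=Q$.*

*Proof* Fix $x\in Q$, a number $\varepsilon>0$, and finitely many unit vectors $u$ in the interior of the cone $Q$. For large $R$, apply Claim 2 to $B$ at each point $x+(R+\varepsilon)u$. We obtain $z_u\in B$, within Λ of that point, such that

$$R\le u\cdot(z_u-x)\le R+2\varepsilon .$$

Let $F$ consist of these points, so that $d_F(x)\ge R$. Claim 1 gives $y\in A$ with $d_F(y)\ge R$, and bounds $\|y-x\|$ independently of $R$, ε and the directions. By (11),

$$u\cdot(y-x)\le2\varepsilon+O(1/R)$$

for each chosen $u$.

Repeat this with ε tending to zero and with the directions increasing to a dense set of unit vectors in $Q$. Each time, take $R$ so large that the error term is at most ε. Since $A$ is closed, a cluster point $y\in A$ satisfies $u\cdot(y-x)\le0$ for all $u\in Q$. Thus

$$y'=x',\qquad 0\le y''\le x''\quad\text{coordinatewise}.\tag{12}$$

If $x''=0$, then $y=x$. Hence $\mathbb R^a\times\{0\}\subseteq A$, and by symmetry the same holds for $B$.

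For general $x$, choose a unit vector $e\in\mathbb R^a$, which exists because $a\ge1$. Repeat the argument after adding to $F$ the two points

$$z_\pm=\Big(x'\pm\sqrt{R^2-\|x''\|^2}\;e,\ 0\Big)\in B .$$

Both are at distance exactly $R$ from $x$. Averaging the two inequalities $\|y-z_\pm\|^2\ge R^2$ gives

$$\|y'-x'\|^2+\|y''\|^2\ge\|x''\|^2 .$$

This inequality also holds at the cluster point. Together with (12), it forces $y=x$. □

Claim 3 contradicts the existence of the empty unit ball, and Theorem 4 is proved. □
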